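\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}

\newcommand{\PPR}{\mathrm{PPR}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Significant PageRanks for All Teleportation Constants at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalize the PageRanks of an $n$-node network so that they sum to $n$. For a
fixed teleportation constant $\alpha$, at most $k=n/\Delta$ nodes have PageRank
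at least $\Delta$. Borgs, Brautbar, Chayes and Teng showed how to identify them,
up to a constant gap in the threshold, in time $\tilde O(k)$. We ask how many
nodes reach the threshold for \emph{at least one} $\alpha\in(0,1]$, and what it
costs to find a small set containing all of them. Our graphs are unweighted and
have no parallel edges, and $\Delta$ is larger than $1$ and at most a small
constant times $n$.

For directed graphs, the largest possible number of such nodes is
$\Theta(\min\{n,k\sqrt{n\log n}\})$. The upper bound comes from a structural
theorem: as $\alpha$ ranges over $(0,1]$, every personalized PageRank vector
traces a curve of $\ell_1$ length $O(\sqrt{n\log n})$, and this is best
possible. We also show that $\tilde O(\sqrt n)$ values of $\alpha$ suffice to
approximate all personalized PageRank matrices of a graph entrywise, with
constant relative and inverse-polynomial additive error.

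For undirected graphs the largest possible number is
$\Theta(\min\{n,k\log k\})$, and a set of $O(k^2)$ nodes containing all of them
can be found in time $\tilde O(k^2)$. Smaller sets are far more expensive. For a
size bound $\sigma$ between a large multiple of $k\log k$ and a small multiple of
$\min\{n,k^2\}$, the randomized query complexity is $\tilde\Theta(nk^2/\sigma)$.
\end{abstract}

\section{Introduction}

PageRank measures the importance of a node by how often it is visited by a random
walk that restarts, with probability $\alpha$ per step, from a uniformly random
node. The network does not determine $\alpha$. It is chosen by the analyst, and
two analysts who choose differently may disagree about which nodes are important.
This paper determines how far such disagreement can go.

\paragraph{Significance When the Teleportation Constant Is Not Fixed}
Let $\pi_\alpha(v)$ be the PageRank of $v$, normalized so that
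$\sum_v\pi_\alpha(v)=n$. Borgs, Brautbar, Chayes and Teng~\cite{BBCT} introduced
the problem {\sc SignificantPageRanks}. The input includes a threshold
$\Delta\ge1$ and a gap $c>1$, and a correct answer is a set that includes $v$
whenever $\pi_\alpha(v)\ge\Delta$ and excludes $v$ whenever
$\pi_\alpha(v)<\Delta/c$. For constant $\alpha$ they showed that the complexity
of the problem is, up to logarithmic factors, the largest possible number of
significant nodes, which is of order
\[ k=n/\Delta. \]

Call $v$ \emph{potentially significant} if $\pi_\alpha(v)\ge\Delta$ for some
$\alpha\in(0,1]$. Each value of $\alpha$ accounts for at most $k$ such nodes. How
many can there be in total? How many different answers to
{\sc SignificantPageRanks} can one graph require?

All our graphs are unweighted and have no parallel edges. Claims of tightness in
this introduction refer to large $n$ and $1<\Delta\le n/2^{14}$.

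\paragraph{Directed Networks}
A standard derivative estimate shows that each halving of $\alpha$ moves a
personalized PageRank vector by $O(1)$ in $\ell_1$. A directed graph can have
exponentially large hitting times, so order $n$ halvings or more must be taken
into account, and the estimate gives no nontrivial bound on the number of
potentially significant nodes.

Our main result is that the total movement, over all of $(0,1]$, is
$O(\sqrt{n\log(2m/n)})$ in every graph with $n$ nodes and $m$ arcs. It follows
that the number of nodes that are significant for some $\alpha\ge\alpha_0$ is
\[
O\Bigl(\min\Bigl\{n,\ k\log(2/\alpha_0),\ k\sqrt{n\log(2m/n)}\Bigr\}\Bigr).
\]
We prove a matching lower bound for all $2n\le m\le n^2$ and
$\alpha_0\le1/160$. For example, the largest number of nodes that can each hold
a given small constant fraction of all PageRank, for suitable values of $\alpha$,
is $\Theta(\sqrt{n\log n})$.

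The proof expresses PageRank through a random spanning forest. We show that
PageRank can move only while the number of trees in the forest fluctuates. Such
fluctuations lower the expected number of trees as $\alpha$ decreases, and in an
unweighted graph this expectation is close to its minimum once $\alpha$ is small.

The method also controls individual entries. For constant $c$, every graph admits
a partition of $(0,1]$ into $O(\sqrt n\log^{3/2}n)$ intervals such that, for each
threshold, a single answer to {\sc SignificantPageRanks} is correct throughout
each interval. This is optimal up to a factor $O(\log n)$.

\paragraph{Undirected Networks and Universal Cores}
In undirected graphs the largest possible number of potentially significant nodes
drops to $\Theta(\min\{n,k\log k\})$. One can therefore hope to select a short
list of nodes before $\alpha$ is known.

\begin{quote}
{\sc UniversalCore}: {\em Given a graph, a threshold $\Delta$ and a size bound
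$\sigma$, return a set of at most $\sigma$ nodes that contains every potentially
significant node.}
\end{quote}

We call any superset of the potentially significant nodes a \emph{core}. For
undirected graphs and $12k\log k\le\sigma\le n/24$, we show that the randomized
query complexity of {\sc UniversalCore} is, up to a factor $O(\log k)$,
\[
k^2\quad\text{if }\sigma\ge18k^2,
\qquad\qquad
nk^2/\sigma\quad\text{if }\sigma\le k^2/4800.
\]
In the first range the algorithm only samples random nodes and random neighbors,
and its cost depends on $k$ alone. In the second range it also explores the graph
at several scales. When $k^2$ is much smaller than $n$, shrinking the core by a
constant factor thus raises the cost from about $k^2$ to about $n$.

\begin{discussion}
The square-root bound takes over only for very small $\alpha$. For larger
$\alpha_0$, our contribution is that the logarithmic bound is attained. Our
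counting bounds also cover every ranking that gives nonincreasing weight to longer
walks, and the $\tilde O(k^2)$ algorithm covers every distribution of walk
lengths (Remarks~\ref{rem:damping} and~\ref{rem:all}). For the smaller cores we
optimize the number of queries; the running time is only claimed to be polynomial.
\end{discussion}

\paragraph{Related Work}
Boldi, Santini and Vigna~\cite{BSV} study PageRank as a function of $\alpha$, and
the derivative estimate mentioned above can be found in~\cite{LM}. Bressan and
Peserico~\cite{BP} construct graphs whose top nodes appear in every possible
order as $\alpha$ varies in a tiny interval. Their result imposes no gap between
the scores. Farnan and Kenter~\cite{FK} show that two PageRank vectors of one
unweighted graph can be almost as far apart as any two distributions. We
determine how many times a large change can occur, a question for which we know
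of no earlier $o(n)$ bound.

The forest representation is the matrix-forest theorem~\cite{CA}. The associated
random forests, including their number of roots, are studied in~\cite{Wilson,AG}.
Lemma~\ref{lem:budget} is a forest analogue of L\"uck's logarithmic bound on the
number of small eigenvalues of an integer matrix~\cite{Luck}.

For undirected graphs, PageRank is known to be at most the degree~\cite{HHL}.
Norris, Peres and Zhai~\cite{NPZ} prove that simple random walk satisfies
$\sum_v\sup_tP^t(u,v)=O(\log n)$, which already bounds the number of potentially
significant nodes by $O(k\log n)$. Our refinement to $O(k\log k)$ rests on a
volume bound that is an instance of Hopf's maximal ergodic theorem~\cite{Hopf}.
We prove that bound constructively, by computing a divisible sandpile~\cite{LP}
with the active-set method of Chandrasekaran~\cite{Chandra}.

Recent local algorithms approximate PageRank for one given $\alpha$, with error
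proportional to the degree and without polynomial dependence on $1/\alpha$
\cite{WY,CWY,LXYZ}; the algorithm of~\cite{WY} is also an active-set method.
At the precision that our threshold requires, the best of these bounds is about
$nk$. This corresponds to the small-core end of our tradeoff and to the upper
bound in Corollary~\ref{cor:twosided}. To our knowledge the rest of the tradeoff,
and the lower bounds for cores, are new.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:length} proves the
upper bounds for directed graphs. Section~\ref{sec:cores} treats undirected
graphs and gives the algorithm for {\sc UniversalCore}. The matching lower bounds
are in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Graphs have node set $V=\{1,\dots,n\}$ with $n\ge2$. A directed graph may have
loops, and each node $u$ has out-degree $d(u)\ge1$. Undirected graphs are simple
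and have no isolated nodes. In them, $u\sim v$ denotes adjacency and
$\vol(W)=\sum_{v\in W}d(v)$. We write $\log$ for the binary logarithm and $\ln$
for the natural one.

Let $P$ be the transition matrix of the simple random walk and let $\one$ be the
all-ones row vector. For $\alpha\in(0,1]$, the personalized PageRank matrix and
the PageRank vector are
\[
\PPR_\alpha=\alpha\sum_{t\ge0}(1-\alpha)^tP^t,
\qquad \pi_\alpha=\one\cdot\PPR_\alpha .
\]
We often replace $\alpha$ by the \emph{scale} $s=\ln\frac{1-\alpha}{\alpha}$ and
write
\[ M_s=\PPR_\alpha=\bigl(I+e^s(I-P)\bigr)^{-1}. \]
The value $\alpha=1$ corresponds to $s=-\infty$, where $M_s=I$. A prime denotes a
derivative in $s$. Matrices are measured in the norm
$\|M\|=\max_u\sum_v|M(u,v)|$. For a graph with $m$ arcs we put
\[ H=\sum_{u\in V}\ln(2d(u))\le n\ln(2m/n), \]
where the inequality follows from concavity.

An algorithm knows $n$. One \emph{query} returns either the degree of a given
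node or the $i$th entry of its adjacency list. The two operations used
in~\cite{BBCT}, drawing a uniform node and drawing a uniform out-neighbor of a
node, take $O(1)$ queries each.

\section{The Length of the PageRank Curve}\label{sec:length}

In this section $G$ is an arbitrary directed graph. We begin with the standard
estimate, which treats every scale separately.

\begin{proposition}\label{prop:standard}
For all $s$, we have $\|M_s'\|\le2\min\{1,e^s\}$.
\end{proposition}
\begin{proof}
Differentiating the inverse gives $M_s'=M_s(M_s-I)$. The matrix $M_s$ is
stochastic and its diagonal entries are at least $\alpha$. Hence
$\|M_s-I\|\le2(1-\alpha)=2e^s/(1+e^s)$.
\end{proof}

This bound is not integrable as $s\to\infty$. To improve on it we need a quantity
that is used up whenever PageRank moves.

\subsection{Random Forests}

A \emph{forest} $F$ is a set of arcs that contains no directed cycle or loop, and
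at most one arc out of each node. A node with no outgoing arc in $F$ is a
\emph{root}. Following $F$ from any node $u$ leads to a root, called the root of
$u$. Let $w(F)$ be the product of $1/d(u)$ over the non-roots $u$. Let $K(F)$ be
the number of roots of $F$ minus the least number of roots of any forest of $G$,
so that $0\le K\le n$. Define
\[
Z(s)=\sum_Fw(F)e^{-sK(F)},\qquad
\Prob_s[F]=\frac{w(F)e^{-sK(F)}}{Z(s)},\qquad
\kappa(s)=\E_s[K].
\]
The following is the matrix-forest theorem for the arc weights $e^sP(u,v)$.

\begin{fact}[\cite{CA}]\label{fact:forest}
Let $A_{uv}$ be the event that $v$ is the root of $u$. Then
$M_s(u,v)=\Prob_s[A_{uv}]$.
\end{fact}

Differentiating the finite sums above, we get for every event $A$
\begin{equation}\label{eq:deriv}
(\ln Z)'=-\kappa,\qquad
\kappa'=-\Var_s[K],\qquad
\frac{d}{ds}\Prob_s[A]=-\E_s\bigl[(K-\kappa(s))\,\mathbf I[A]\bigr].
\end{equation}
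In particular, $\kappa$ is nonnegative and nonincreasing.

\begin{lemma}\label{lem:speed}
For all $s$, we have $\|M_s'\|\le-2\kappa'(s)$.
\end{lemma}
\begin{proof}
Fix $u$. The events $A_{uv}$, for $v\in V$, partition the set of forests. Let
$\tilde K$ be an independent copy of $K$. By Fact~\ref{fact:forest},
\eqref{eq:deriv} and Jensen's inequality,
\[
\sum_v|M_s'(u,v)|\le\E_s|K-\kappa(s)|\le\E_s|K-\tilde K|
\le\E_s\bigl[(K-\tilde K)^2\bigr]=2\Var_s[K].
\]
The last inequality holds because $K-\tilde K$ is an integer.
\end{proof}

\begin{lemma}\label{lem:budget}
We have $\int_0^\infty\kappa(s)\,ds\le H$. Moreover,
$\kappa(s)\le\min\{H/s,\ ne^{H-s}\}$ for $s>0$.
\end{lemma}
\begin{proof}
In a forest each node either is a root, with weight $1$, or selects one of its
arcs, which have total weight $1$. Thus $Z(0)\le2^n$. A single forest with $K=0$
shows that $Z(s)\ge\prod_u1/d(u)$ for every $s$. Therefore
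\[ s\,\kappa(s)\le\int_0^s\kappa=\ln\frac{Z(0)}{Z(s)}\le H. \]
Finally, $\kappa(s)\le n\,\Prob_s[K\ge1]\le ne^{-s}Z(0)/Z(s)\le ne^{H-s}$.
\end{proof}

\subsection{Counting Potentially Significant Nodes}

\begin{theorem}[Length of the PageRank Curve]\label{thm:length}
Every directed graph with $n$ nodes and $m$ arcs satisfies
\[
\int_{-\infty}^\infty\|M_s'\|\,ds\le2+4\sqrt H\le2+4\sqrt{n\ln(2m/n)}.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:standard}, the range $s\le0$ contributes at most $2$,
and the range $0\le s\le\sqrt H$ at most $2\sqrt H$. By Lemmas~\ref{lem:speed}
and~\ref{lem:budget}, the range $s\ge\sqrt H$ contributes at most
$2\kappa(\sqrt H)\le2\sqrt H$.
\end{proof}

\begin{corollary}\label{cor:count}
Let $\Delta>0$ and $0\le\alpha_0\le1$. The number of nodes with
$\pi_\alpha(v)\ge\Delta$ for some positive $\alpha\in[\alpha_0,1]$ is at most
\[
\frac n\Delta\Bigl(3+\min\bigl\{2\ln(1/\alpha_0),\ 4\sqrt{n\ln(2m/n)}\bigr\}\Bigr).
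\]
\end{corollary}
\begin{proof}
All these values of $\alpha$ have scale at most
$s_0=\ln(1/\alpha_0)\in[0,\infty]$. Since $\pi_1(v)=1$,
\begin{equation}\label{eq:maximal}
\sum_v\sup_{\alpha\ge\alpha_0}\pi_\alpha(v)
\le\sum_v\Bigl(1+\int_{-\infty}^{s_0}\sum_u|M_s'(u,v)|\,ds\Bigr)
\le n\Bigl(1+\int_{-\infty}^{s_0}\|M_s'\|\,ds\Bigr).
\end{equation}
The last integral is at most $2+2s_0$ by Proposition~\ref{prop:standard}, and it
is also bounded by Theorem~\ref{thm:length}. Each node being counted contributes
at least $\Delta$ to the left side.
\end{proof}

\begin{remark}\label{rem:damping}
Consider a ranking $\sum_tw_t\one P^t$ with $w_0\ge w_1\ge\dots\ge0$ and
$\sum_tw_t=1$, as in~\cite{BBC}. The sequence $w$ is a mixture of uniform
distributions on sets $\{0,\dots,T-1\}$. For $\alpha=1/T$ and $t<T$ we have
$\alpha(1-\alpha)^t\ge1/(eT)$. So a node with score at least $\Delta$ under any
such ranking is potentially significant at threshold $\Delta/e$.
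\end{remark}

\subsection{Entrywise Approximation}

A small movement in $\ell_1$ can change a small entry by a large factor. To
control such entries we use exponential moments of $K$ in place of its variance.

\begin{theorem}[Few Distinct PageRank Matrices]\label{thm:entrywise}
Let $0<\epsilon\le1$ and $0<\eta\le1/(2n)$. For every directed graph on $n$ nodes,
$(0,1]$ can be partitioned into
$O\bigl(\epsilon^{-1}\sqrt{n\log n}\,\log(1/\eta)\bigr)$ intervals so that
\[
\PPR_{\alpha_1}(u,v)+\eta\le e^\epsilon\bigl(\PPR_{\alpha_2}(u,v)+\eta\bigr)
\]
for all nodes $u,v$ and all $\alpha_1,\alpha_2$ in the same interval.
\end{theorem}
\begin{proof}
Put $\Lambda=\ln(1/\eta)$, and note that $H\le n\ln(2n)\le n\Lambda$. Let
\[ \lambda(s)=\max_{u,v}\Bigl|\frac d{ds}\ln\bigl(M_s(u,v)+\eta\bigr)\Bigr|. \]
It suffices to show that $\int\lambda=O(\Lambda\sqrt{n\log n})$, since we can
then cut the line into intervals on each of which the integral is at most
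$\epsilon$.

We first dispose of the extreme scales, using $\lambda(s)\le\|M_s'\|/\eta$. By
Proposition~\ref{prop:standard}, the range $s\le-\Lambda$ contributes at most
$2$. By Lemmas~\ref{lem:speed} and~\ref{lem:budget}, the range
$s\ge(n+2)\Lambda$ contributes at most
$2ne^{H-(n+2)\Lambda}/\eta\le2n\eta\le1$.

Next we claim that for all $s$ and all $t>0$,
\begin{equation}\label{eq:window}
\lambda(s)\le\Lambda/t+\kappa(s-t)-\kappa(s+t).
\end{equation}
Fix $u,v$ and put $p=M_s(u,v)$. If $p=0$, then $A_{uv}$ is empty and the entry is
constant, so assume $p>0$. By~\eqref{eq:deriv},
$p'/p=-\E_s[K-\kappa(s)\mid A_{uv}]$. For either choice of sign, Jensen's
inequality gives
\begin{align*}
\pm t\,\E_s[K-\kappa(s)\mid A_{uv}]
&\le\ln\frac{\E_s\bigl[e^{\pm t(K-\kappa(s))}\bigr]}p
=\ln\frac1p+\ln\frac{Z(s\mp t)}{Z(s)}\mp t\kappa(s)\\
&\le\ln\frac1p+t\bigl(\kappa(s-t)-\kappa(s+t)\bigr),
\end{align*}
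where the last step uses $(\ln Z)'=-\kappa$ and the monotonicity of $\kappa$.
Hence
\[
\frac{|p'|}{p+\eta}\le\frac1t\cdot\frac{p\ln(1/p)}{p+\eta}+\kappa(s-t)-\kappa(s+t).
\]
We have $p\ln(1/p)\le(p+\eta)\Lambda$. This is clear for $p\ge\eta$, and for
$p<\eta$ it holds because $p\ln(1/p)$ increases on $(0,1/e]$. This
proves~\eqref{eq:window}.

For the remaining scales, substitute $x=s+2\Lambda\in[\Lambda,(n+4)\Lambda]$ and
put $\bar\kappa(x)=\kappa(x-2\Lambda)$. By Lemma~\ref{lem:budget},
$\int_0^\infty\bar\kappa\le2n\Lambda+H\le3n\Lambda$. Apply~\eqref{eq:window} with
$t=\gamma x$, where $\gamma=\sqrt{\ln(n+4)/(8n)}\le1/2$. These scales then
contribute at most
\begin{align*}
\frac\Lambda\gamma\ln(n+4)
+\int_0^\infty\bigl(\bar\kappa((1-\gamma)x)-\bar\kappa((1+\gamma)x)\bigr)dx
&\le\frac\Lambda\gamma\ln(n+4)+\frac{2\gamma}{1-\gamma^2}\cdot3n\Lambda\\
&\le6\Lambda\sqrt{n\ln(n+4)}.\qedhere
\end{align*}
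\end{proof}

\begin{corollary}\label{cor:answers}
Fix $c>1$. For every directed graph on $n$ nodes, $(0,1]$ can be partitioned into
$O(\sqrt n\log^{3/2}n)$ intervals so that, for each interval and each
$\Delta\ge1$, one set solves {\sc SignificantPageRanks} for all $\alpha$ in the
interval.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:entrywise} with $\epsilon=\min\{1,\frac12\ln c\}$ and
$\eta=1/(2cn)$. Given an interval, take all nodes that are significant somewhere
in it. Suppose that $\pi_{\alpha_1}(v)\ge\Delta$ and
$\pi_{\alpha_2}(v)<\Delta/c$ for two points of the interval. Summing the
inequality of the theorem over $u$ gives $\Delta+n\eta<\sqrt c\,(\Delta/c+n\eta)$.
This rearranges to $\Delta<\sqrt c\,n\eta<1$, a contradiction.
\end{proof}

\section{Finding Cores in Undirected Networks}\label{sec:cores}

We now let $G$ be undirected and work with the \emph{density}
$f_\alpha(v)=\pi_\alpha(v)/d(v)$. The PageRank equation reads
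\begin{equation}\label{eq:density}
d(v)f_\alpha(v)=\alpha+(1-\alpha)\sum_{u\sim v}f_\alpha(u).
\end{equation}
Applied at a node of largest density, it shows that $f_\alpha\le1$. Let $L$ be
the Laplacian, $(Lx)(v)=\sum_{u\sim v}(x(v)-x(u))$. For $\alpha<1$ and
$q=\alpha/(1-\alpha)$, equation~\eqref{eq:density} is equivalent to
\begin{equation}\label{eq:laplace}
(Lf_\alpha)(v)=q\,(1-\pi_\alpha(v)).
\end{equation}

\subsection{Exploring the Graph at One Scale}

Our main subroutine finds a set containing every node whose density exceeds a
level $\phi$ for some $\alpha$. It gives each node $v$ one unit of mass and
capacity $\phi\,d(v)$, and lets full nodes spill their excess evenly over their
edges. Below, $W$ is the set of full nodes and $x(u)$ is the amount that $u$
sends along each of its edges.

\begin{algorithm}[ht]
\caption{Fill}
\begin{algorithmic}[1]
\REQUIRE a rational level $\phi>0$.
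\STATE Query all degrees. Set $\xi(v)=1-\phi\,d(v)$ for all $v$, and set
$W=\emptyset$ and $x=0$.
\WHILE{some $v\notin W$ has $\xi(v)+\sum_{u\sim v}x(u)>0$}
\STATE Add $v$ to $W$ and read its adjacency list. Let $C$ be the component of
$v$ in $G[W]$.
\STATE If an edge of $G$ leaves $C$, replace $x_C$ by the solution of
$L_{CC}\,x_C=\xi_C$. Otherwise declare $C$ \emph{closed}.
\ENDWHILE
\STATE Return $W$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fill}
$\mathrm{Fill}(\phi)$ runs in polynomial time and makes at most $n+n/\phi$
queries. Its output $W$ has $\vol(W)\le n/\phi$, and $f_\alpha(v)\le\phi$ for all
$v\notin W$ and all $\alpha\in(0,1]$.
\end{lemma}
\begin{proof}
We first bound the cost. Since $x$ vanishes outside $W$, the test in line 2 uses
only lists that have already been read. There are at most $n$ iterations, each
solving at most one linear system. We show by induction that $x\ge0$, that
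$Lx=\xi$ on every component of $G[W]$ that is not closed, and that $\xi$ has
positive sum on every component of $G[W]$.

When $v$ is added, the old vector $x$ satisfies $Lx=\xi$ on $C\setminus\{v\}$ and
$(Lx)(v)<\xi(v)$. It vanishes on the outside neighbors of $C$. Hence
\[
\sum_{u\in C}\xi(u)>\sum_{u\in C}(Lx)(u)
=\sum_{u\in C,\ w\notin C,\ u\sim w}x(u)\ge0.
\]
If an edge leaves the connected set $C$, then $L_{CC}$ is invertible and its
inverse is nonnegative. So line 4 can only increase $x$, and it makes $Lx=\xi$ on
$C$. This completes the induction. Summing over the components gives
$\phi\,\vol(W)\le|W|\le n$, which bounds both the volume and the queries.

We now prove the density bound. Let $U$ be the set of nodes outside the closed
components; it is a union of components of $G$. At termination $Lx\ge\xi$ on $U$.
Fix $\alpha<1$ and let $y=(f_\alpha-\phi)/q$. By~\eqref{eq:laplace},
\[ (Ly)(v)=\xi(v)-q\,d(v)\,y(v). \]
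Suppose that $y-x$ has a positive maximum over $U$, attained at $v$. Then
$y(v)>0$, so $(Ly)(v)<\xi(v)\le(Lx)(v)$. This is impossible, because $L(y-x)$ is
nonnegative at a maximum. Thus $y\le x$ on $U$, and in particular
$f_\alpha\le\phi$ outside $W$. The case $\alpha=1$ follows by continuity.
\end{proof}

\begin{corollary}\label{cor:undirected}
For $0<\Delta\le n$, an undirected graph has at most $2k\lceil\log k\rceil$
potentially significant nodes.
\end{corollary}
\begin{proof}
Suppose $\pi_\alpha(v)\ge\Delta$. Then $\Delta\le d(v)<n$, so
$2^{j-1}\Delta\le d(v)<2^j\Delta$ for some $1\le j\le\lceil\log k\rceil$. Hence
$f_\alpha(v)>2^{-j}$, and $v$ lies in $\mathrm{Fill}(2^{-j})$. That set has
volume at most $2^jn$, so it contains at most $2k$ nodes of degree at least
$2^{j-1}\Delta$.
\end{proof}

\begin{corollary}\label{cor:twosided}
Fix $c>1$. After $O(nk)$ deterministic queries to an undirected graph, one can
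solve {\sc SignificantPageRanks} at threshold $\Delta$ for every $\alpha$ with no
further queries.
\end{corollary}
\begin{proof}
Let $W=\mathrm{Fill}(\phi)$, where $\phi$ is the largest power of two that is at
most $(1-1/c)/k$. Given $\alpha$, let $\hat f$ vanish outside $W$ and
satisfy~\eqref{eq:density} on $W$. The difference $f_\alpha-\hat f$ lies in
$[0,\phi]$ outside $W$. At each node of $W$ it equals $1-\alpha$ times its
average over the neighbors, so it lies in $[0,\phi]$ everywhere. Since
$d(v)\phi\le\Delta-\Delta/c$, the set $\{v:d(v)\hat f(v)\ge\Delta/c\}$ is a
correct answer.
\end{proof}

\subsection{A Multi-Scale Algorithm for {\sc UniversalCore}}

The fine scales are the expensive ones, and our algorithm replaces them by
sampling. A node that collects much PageRank from neighbors of low density needs
many such neighbors. Neighbors of very high degree contribute little in total. So
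the node has many neighbors of moderate degree, and a single step from a random
node has a good chance of reaching it.

\begin{algorithm}[ht]
\caption{MultiScaleCore}
\begin{algorithmic}[1]
\REQUIRE threshold $\Delta\in(1,n]$, integer $J$ with $0\le J\le\log k$, failure
probability $\delta\in(0,1)$.
\STATE Set $D=2^J$, $\rho=D/(9k^2)$ and
$R=\lceil(8/\rho)\ln(1/(\rho\delta))\rceil$.
\STATE For $j=1,\dots,J$, let $W_j=\mathrm{Fill}(2^{-j})$.
\STATE Let $\load(v)=\sum_{j=1}^J2^{1-j}\,|\{u\in W_j:u\sim v\}|$ and
$S_1=\{v:\load(v)\ge\Delta/3\}$.
\STATE Repeat $R$ times: draw a uniform node, and record a uniform neighbor of it.
\STATE Let $S_2$ be the set of nodes recorded at least $\rho R/2$ times.
\STATE Return $S_1\cup S_2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Multi-Scale Core]\label{thm:core}
On an undirected graph, $\mathrm{MultiScaleCore}$ returns at most $18k^2/D+6kJ$
nodes, which form a core with probability at least $1-\delta$. It runs in
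polynomial time and makes $O(nD+(k^2/D)\log(2k/\delta))$ queries. If $J=0$, it
uses only $O(k^2\log(2k/\delta))$ queries and dictionary operations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:fill}, line 2 makes $O(nD)$ queries. Line 3 uses only lists
that were read in line 2, and both lines are vacuous if $J=0$. Line 4 makes
$O(R)$ queries. For the size, we have
$\sum_v\load(v)=\sum_j2^{1-j}\vol(W_j)\le2nJ$, so $|S_1|\le6kJ$. Also
$|S_2|\le2/\rho=18k^2/D$.

We turn to correctness. One draw records $v$ with probability
$p(v)=\frac1n\sum_{u\sim v}1/d(u)$. At most $1/\rho$ nodes have $p(v)\ge\rho$. By
Lemma~\ref{lem:chernoff} and a union bound, all of them lie in $S_2$ except with
probability at most $e^{-\rho R/8}/\rho\le\delta$. It remains to show that
$p(v)\ge\rho$ for every potentially significant node $v\notin S_1$.

Let $\pi_\alpha(v)\ge\Delta$. Since $\Delta>1$, equation~\eqref{eq:density} gives
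$\sum_{u\sim v}f_\alpha(u)\ge\Delta$. A neighbor with $f_\alpha(u)>1/D$ satisfies
$2^{-j}<f_\alpha(u)\le2^{1-j}$ for some $1\le j\le J$, and then lies in $W_j$.
Such neighbors contribute at most $\load(v)<\Delta/3$ to the sum. Neighbors of
degree above $3k$ contribute at most $\sum_u\pi_\alpha(u)/(3k)=\Delta/3$. The
remaining neighbors contribute at least $\Delta/3$ in total and at most $1/D$
each. So $v$ has at least $\Delta D/3$ neighbors of degree at most $3k$, and
\[ p(v)\ge\frac1n\cdot\frac{\Delta D}3\cdot\frac1{3k}=\rho.\qedhere \]
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Let $1<\Delta\le n/100$. On undirected graphs, {\sc UniversalCore} can be solved
with probability $2/3$ using $O(k^2\log k)$ queries if $\sigma\ge18k^2$, and
using $O((nk^2/\sigma)\log k)$ queries if $12k\log k\le\sigma\le\min\{n,k^2\}$.
\end{corollary}
\begin{proof}
In the first case take $J=0$. In the second, let $D$ be the power of two in
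$[36k^2/\sigma,72k^2/\sigma)$. Then $1\le D\le k$, and the output has at most
$\sigma/2+6k\log k\le\sigma$ nodes. The cost is $O(nk^2/\sigma+\sigma\log k)$,
and $\sigma\le nk^2/\sigma$.
\end{proof}

\begin{remark}\label{rem:all}
For $J=0$ the guarantee is not specific to PageRank. Put $x_t=\one P^t$. Then
$x_{t+1}(v)=\sum_{u\sim v}x_t(u)/d(u)$, the entries of $x_t$ sum to $n$, and
$x_t(u)\le d(u)$ by induction. These are the only properties used in the proof.
So the same output contains every node with $x_t(v)\ge\Delta$ for some $t$. It is
therefore a core for all distributions of walk lengths at once, including the
heat kernel at every time.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

We first construct graphs that attain our counting bounds, and then bound the
number of queries needed to find a core. We have not optimized the constants.

\subsection{Graphs with Many Potentially Significant Nodes}

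Both constructions pass a constant fraction of all PageRank through a chain of
gadgets, each of which retains it about twice as long as the one before.

\begin{theorem}[Directed Graphs]\label{thm:lowerdir}
Let $n$ be large, $2n\le m\le n^2$, $1\le\Delta\le n/2560$ and
$0\le\alpha_0\le1/160$. Some directed graph with $n$ nodes and at most $m$ arcs has
\[
\Omega\Bigl(\min\Bigl\{n,\ k\log(2/\alpha_0),\ k\sqrt{n\log(2m/n)}\Bigr\}\Bigr)
\]
nodes that are significant for some positive $\alpha\ge\alpha_0$.
\end{theorem}
\begin{proof}
Let $\beta=\lfloor\log\min\{m/n,n^{1/4}\}\rfloor$, which is at least $1$ and is
$\Theta(\log(2m/n))$. Put
\[
b=\Bigl\lfloor\frac k{2560}\Bigr\rfloor,\qquad
r=\Bigl\lfloor\min\Bigl\{\Delta,\ \log\frac1{80\alpha_0},\
\frac{\sqrt{n\beta}}4\Bigr\}\Bigr\rfloor .
\]
Both are at least $1$, and $rb$ has the order stated in the theorem.

The graph has $r$ \emph{traps}. Trap $i$ consists of an entry node $z_i$, a
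\emph{fan} of $b$ nodes, $2^\beta-1$ \emph{return nodes}, and a \emph{ladder}
$y_1,\dots,y_\ell$ with $\ell=\lceil i/\beta\rceil$. Write
$i=\beta_1+\dots+\beta_\ell$ with integers $1\le\beta_j\le\beta$. The arcs are as
follows.
\begin{itemize}
\item The entry $z_i$ points to all fan nodes, and each fan node points to $y_1$.
\item Node $y_j$ points to $2^{\beta_j}-1$ of the return nodes and to $y_{j+1}$,
where $y_{\ell+1}$ means $z_{i+1}$.
\item Each return node points to $z_i$.
\end{itemize}
The final node $z_{r+1}$ has a loop. Every other node is a \emph{feeder}, with a
single arc to $z_1$.

For large $n$ there are at most $r+r^2/\beta\le n/4$ ladder nodes. There are
$rb\le n/2560$ fan nodes, and $r2^\beta+1=o(n)$ entry and return nodes. So at
least $n/2$ nodes are feeders. The number of arcs is at most
$n+rb+2^\beta n/4\le m$.

Consider a simple random walk from a feeder. In trap $i$ it makes independent
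laps from $z_i$. Each lap visits the fan once and leaves the trap with
probability $2^{-i}$. A lap visits at most two ladder nodes in expectation, so
its expected length is at most $5$. By Wald's identity, the time $\tau$ at which
the walk reaches $z_{i+1}$ satisfies
$\E[\tau]\le1+5\sum_{j=1}^i2^j\le10\cdot2^i$. Hence $\tau\le40\cdot2^i$ with
probability at least $3/4$. The walk makes more than $2^{i-1}$ laps in trap $i$
with probability $(1-2^{-i})^{2^{i-1}}\ge1/2$. Both events occur with probability
at least $1/4$.

Take $\alpha=2^{-i}/80\ge\alpha_0$. Then $(1-\alpha)^t\ge1/2$ for
$t\le40\cdot2^i$, so the personalized PageRank of a feeder gives the fan of trap
$i$ mass at least $\frac14\cdot2^{i-1}\cdot\frac\alpha2=\frac1{1280}$. By
symmetry, each node of this fan has PageRank at least $n/(2560b)\ge\Delta$. This
applies to all $rb$ fan nodes.
\end{proof}

Take $\Delta=n/2560$ and $\alpha_0=0$. By~\eqref{eq:maximal}, the construction
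shows that Theorem~\ref{thm:length} is tight for every $2n\le m\le n^2$. A correct
answer to {\sc SignificantPageRanks} has at most $ck=O(1)$ nodes at this
threshold. So $\Omega(\sqrt{n\log n})$ intervals can be necessary in
Corollary~\ref{cor:answers}.

\begin{theorem}[Undirected Graphs]\label{thm:lowerundir}
For $1\le\Delta\le n/2^{14}$, some undirected graph on $n$ nodes has
$\Omega(\min\{n,k\log k\})$ potentially significant nodes.
\end{theorem}
\begin{proof}
We start with two facts about any undirected graph, writing $f=f_\alpha$.
Summing~\eqref{eq:laplace} over a set $U$ gives
\begin{equation}\label{eq:cut}
\sum_{u\in U,\ w\notin U,\ u\sim w}\bigl(f(u)-f(w)\bigr)
=q\bigl(|U|-\pi_\alpha(U)\bigr).
\end{equation}
If $U=\{z:f(z)\ge f(u)\}$ for some node $u$, all terms on the left are positive.
It follows that
\begin{equation}\label{eq:lip}
|f(u)-f(w)|\le qn\qquad\text{whenever }u\sim w.
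\end{equation}

Let $B=\lceil512\Delta\rceil$, $a=\lfloor n/(2B)\rfloor$ and
$r=\lfloor\min\{B/2,\log(n/(8B))\}\rfloor\ge1$. For $1\le j\le r$, gadget $j$ is a
complete bipartite graph with $a$ \emph{hubs} on one side and $2^jB$ nodes on the
other. Let $z_j$ be one of its hubs. These gadgets use at most $n/2$ nodes. The
remaining nodes form gadget $0$, a star with center $z_0$. Add the path
$z_0,z_1,\dots,z_r$. Gadget $j$ then has volume at most $2^{j+1}n$.

Fix $1\le i\le r$, choose $\alpha$ so that $qn=2^{-i}/64$, and let $U$ be the union
of gadgets $0,\dots,i$. Every node of gadget $j\le i$ is within distance $i-j+2$
of $z_i$. By~\eqref{eq:lip},
\[
\pi_\alpha(U)\le\sum_{j=0}^i2^{j+1}n\bigl(f(z_i)+(i-j+2)qn\bigr)
\le2^in\bigl(4f(z_i)+12qn\bigr).
\]
Suppose that $f(z_i)<qn/4$. Then $\pi_\alpha(U)<13n/64<n/4$, so the right side
of~\eqref{eq:cut} exceeds $qn/4$. The left side is at most $f(z_i)$, since only
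the edge $z_iz_{i+1}$ can leave $U$. This is a contradiction, so
$f(z_i)\ge2^{-i}/256$.

The other hubs of gadget $i$ have a common density $y$. Applying
\eqref{eq:density} twice gives $ay\ge(1-2\alpha)\bigl((a-1)y+f(z_i)\bigr)$. Since
$\alpha a\le qn\le1/64$, this implies $y\ge f(z_i)/2$. So every hub of gadget $i$
has PageRank at least $2^iB\cdot2^{-i}/512\ge\Delta$. The total number of hubs is
$ra=\Omega(\min\{n,k\log k\})$.
\end{proof}

\subsection{A Lower Bound for Solving the {\sc UniversalCore} Problem}

\begin{theorem}[Hardness of Finding a Small Core]\label{thm:query}
Let $1\le\Delta\le n/100$ and $k\le\sigma\le n/24$. Suppose that an algorithm
makes at most $Q$ queries and solves {\sc UniversalCore} with probability at least
$2/3$ on every undirected graph with $n$ nodes. Then $Q=\Omega(nk^2/\sigma)$ if
$\sigma\le k^2/4800$, and $Q=\Omega(k^2)$ otherwise.
\end{theorem}
\begin{proof}
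We hide a connection by a degree-preserving switch of two edges, a standard
device in query lower bounds (see, e.g., \cite{Lee}). We may assume that the
algorithm never outputs more than $\sigma$ nodes.

Let $D$ be an integer with $1\le D\le k/100$. Put $a=\lfloor k/10\rfloor$,
$b=\lceil9\Delta D\rceil$ and $g=\lfloor n/(2(a+b))\rfloor$. Then $a\ge k/20$,
$b\le10\Delta D$, $g\ge2$ and $9nD/20\le ab\le nD$. The base graph $G_0$ has $g$
disjoint gadgets, each a complete bipartite graph with $a$ hubs and $b$ other
nodes. The remaining nodes, at least $n/2$ of them, form a ring $X$ in which each
node is joined to the $D$ nearest nodes on either side. The ring has between
$nD/2$ and $nD$ edges, and the gadgets together have at least $nD/2$ edges. The
number of hubs is
\[
h=ag\ge\frac{an}{4(a+b)}\ge\min\Bigl\{\frac n8,\ \frac{k^2}{1600D}\Bigr\}.
\]
Name the nodes by a uniformly random permutation.

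Choose a uniform edge $xy$ of $X$ and, independently, a uniform gadget edge $uw$.
Let $z$ be a uniform hub of the gadget containing $uw$. Obtain $G$ from $G_0$ by
replacing these two edges with $xu$ and $yw$, in the same positions of the
adjacency lists. In $G$, the ring and the chosen gadget form one component $C$,
with $|C|\ge n/2$ and $\vol(C)\le4nD$. By~\eqref{eq:cut} we have
$\pi_\alpha(C)=|C|$, so~\eqref{eq:lip} gives
\[
\lim_{\alpha\to0}\pi_\alpha(z)=\frac{|C|\,b}{\vol(C)}\ge\frac{9\Delta}8.
\]
Thus every core of $G$ contains $z$.

Run the algorithm on $G_0$ and on $G$ with the same coins, and let $S$ be its
output on $G_0$. The run on $G_0$ is independent of the two edges and of $z$. The
runs agree unless that run reads one of the two edges, which has probability at
most $4Q/(nD)$. Therefore
\begin{equation}\label{eq:success}
\frac23\le\frac{4Q}{nD}+\Prob[z\in S].
\end{equation}

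Suppose first that $\sigma\le k^2/4800$, and take
$D=\lfloor k^2/(4800\sigma)\rfloor$. Then $h\ge3\sigma$. Since $z$ is a uniform
hub, $\Prob[z\in S]\le1/3$, and~\eqref{eq:success} gives
$Q\ge nD/12=\Omega(nk^2/\sigma)$.

Otherwise take $D=1$. Now $k^2<4800\sigma\le200n$, so $h\ge k^2/1600$. Suppose that
$Q\le h/12\le n/24$. At most $2Q$ nodes occur in the queries and answers on $G_0$,
so $z$ is among them with probability at most $1/6$. Condition on the coins, and
on these nodes and their names. This fixes $S$ as a set of names, while the other
names are still assigned uniformly. Hence
$\Prob[z\in S]\le\frac16+\frac\sigma{n-2Q}\le\frac16+\frac1{22}$. As
$4Q/n\le1/6$, this contradicts~\eqref{eq:success}. So $Q>h/12=\Omega(k^2)$.
\end{proof}

The theorem matches Corollary~\ref{cor:tradeoff} up to a factor $O(\log k)$ in the
two ranges stated in the introduction. It also applies to the task in
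Corollary~\ref{cor:twosided}. The union of correct answers over all $\alpha$ is a
core, and by Corollary~\ref{cor:undirected} it has at most
$2ck\lceil\log(ck)\rceil$ nodes. That task therefore needs $\Omega(nk/\log k)$
queries when $C_0\log n\le\Delta\le n/C_0$, for a constant $C_0$ depending on $c$.

\appendix
\section{A Concentration Bound}

\begin{lemma}[Chernoff Bound; {\cite[Chapter~4]{MR}}]\label{lem:chernoff}
If $X$ is a sum of independent Bernoulli random variables, then
$\Prob[X<\E[X]/2]\le e^{-\E[X]/8}$.
\end{lemma}

\end{document}
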